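# A Gap-Entropy Upper Bound for Combinatorial Pure Exploration over Any Decision Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of the best decision in a combinatorial bandit with $K$ independent sub-Gaussian arms, means in $[0,1]$, and a unique optimal decision. Gabillon et al. (2016) solved this problem at confidence $1-\delta$ with $O(H\log(HK/\delta))$ pulls, where $H=\sum_iH_i$ is a sum of arm complexities. For every decision class and every $\delta\le0.1$, we give an algorithm whose expected number of pulls is

$$O\Big(\rho\log\tfrac1\delta+H\big(\log k+\mathrm{Ent}\big)+H_{\max}\log\log(16+H_{\max})\Big).$$

Here $\rho\le H$ is the constant in the instance-wise lower bound, $k\ge2$ bounds the number of arms on which two decisions differ, $\mathrm{Ent}$ is the entropy of the complexity across scales, and $H_{\max}=\max_iH_i$. The bound has no $\log K$ factor, and only one arm pays the iterated logarithm. Its best-arm case is the gap-entropy upper bound established in 2026. We also give a fixed budget version, which takes $\delta$ as input and needs only a maximization oracle.

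## 1 Introduction

In combinatorial pure exploration, a learner pulls individual arms in order to find the set with the largest total mean within a given class $\mathcal C$. The class may consist of paths, matchings, spanning trees, or arbitrary subsets of the arms. Chen et al. (2014) introduced the problem. Gabillon et al. (2016) sharpened their analysis by comparing each decision with the better decision that is easiest to tell apart from it. This gave the complexity $H$ and the bound $O(H\log(HK/\delta))$.

Later work improved the dependence on the geometry of $\mathcal C$. Chen et al. (2017a) proved an instance-wise lower bound $\Omega(\rho\log(1/\delta))$ for Gaussian rewards. With $\Delta$ the smallest gap, they also proved the upper bound

$$O\big(\rho\log(1/\delta)+\rho\log(1/\Delta)(\log\log(1/\Delta)+\log|\mathcal C|)\big).$$

Cao and Krishnamurthy (2019) refined the union bound over $\mathcal C$. Katz-Samuels et al. (2020) replaced it by a squared Gaussian width $\gamma$, obtaining $\gamma+\rho\log(\log(1/\Delta)/\delta)$ up to a logarithmic factor and an additive term. All these guarantees pay for controlling many estimates at once. They also multiply the whole complexity by a factor that diverges as the gaps shrink.

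Neither cost is necessary in best-arm identification. Karnin et al. (2013) removed $\log K$, and Chen et al. (2016) replaced it by the logarithm of the rank for matroids. Chen and Li (2015, 2016) confined the iterated logarithm of the gap to one arm, and conjectured that the remaining overhead is a *gap entropy*. After progress by Chen et al. (2017b), Aronow et al. (2026) and Yao et al. (2026) proved the conjecture. The analysis of Aronow et al. uses the fact that a premature stop requires almost all hard arms to be underestimated. This fails for general classes, where one underestimated arm can hide every hard decision that contains it.

In this paper we prove the gap-entropy upper bound for every decision class, with an additional term $H\log k$ that is needed in the worst case (Theorem 2). The bound improves each of the three logarithms in $H\log(HK/\delta)$:

- $\log(1/\delta)$ multiplies $\rho$ instead of $H$.
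- $\log K$ becomes $\log k+\mathrm{Ent}$, where $\mathrm{Ent}=O(\log\log(16+K))$.
- $H\log H$ becomes $H_{\max}\log\log(16+H_{\max})$.

For bounded $k$ and comparable gaps, the result is within a constant factor of the lower bound plus one pairwise term. When $k$ is large, the Gaussian-width bound can be smaller than ours. Section 5 gives both comparisons.

We build on several existing ideas. The choice of an empirical best decision and a challenger comes from Chen et al. (2014). Doubling a budget and assigning error allowances in proportion to sampling cost comes from Chen et al. (2017b). Separating exploration from verification follows Karnin (2016) and Chen et al. (2017a). The main new ingredient is Lemma 8, which bounds a weighted count of attempts to stop by a polynomial in $k$ alone.

## 2 Problem Formulation

Let $\mathcal K=\{1,\dots,K\}$ be the set of arms. Each pull of arm $i$ returns an independent sample from a $1$-sub-Gaussian distribution with mean $\mu_i\in[0,1]$. This includes rewards in $[0,1]$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{i\in S}x_i$.

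The learner knows a class $\mathcal C\subseteq2^{\mathcal K}$ of decisions. Each arm belongs to some decision and is absent from another, since any other arm can be ignored. We assume that $U^*=\arg\max_{U\in\mathcal C}\mu(U)$ is unique. With $\oplus$ denoting symmetric difference, we set

$$\Delta_U=\mu(U^*)-\mu(U),\qquad \Delta_i^\odot=\min_{U:\,i\in U\oplus U^*}\Delta_U,\qquad k=\max\Big\{2,\ \max_{U,V\in\mathcal C}|U\oplus V|\Big\}.$$

In the *fixed budget* setting, the learner returns a decision after at most $n$ pulls. In the *fixed confidence* setting, it stops after a random number $\tau$ of pulls and must be correct with probability at least $1-\delta$. The letter $C$ denotes a universal constant that may change between occurrences.

## 3 Learning Complexity

We first recall the arm complexity of Gabillon et al. (2016), in the equivalent form given by their Lemma 3.

**Definition 1.** *The simplicity and the complexity of arm $i$ are*

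$$G_i=\min_{U:\,i\in U\oplus U^*}\ \max_{V:\,\mu(V)>\mu(U)}\frac{\mu(V)-\mu(U)}{|U\oplus V|},\qquad H_i=G_i^{-2}.$$

*We write $H=\sum_iH_i$ and $H_{\max}=\max_iH_i$.*

Our analysis uses only one property of $G$, so we state the results for every vector with that property.

**Definition 2.** *A certificate is a vector $g\in(0,1]^K$ such that $g(U\oplus U^*)\le\Delta_U$ for all $U\in\mathcal C$. Its complexity is $H(g)=\sum_ig_i^{-2}$. For $s\ge0$, shell $s$ consists of the arms with $g_i\in(2^{-s-1},2^{-s}]$. Let $p_s$ be the fraction of $H(g)$ contributed by shell $s$. The gap entropy of $g$ is $\mathrm{Ent}(g)=\sum_sp_s\log(1/p_s)$.*

The quantity $\mathrm{Ent}$ in the abstract is $\mathrm{Ent}(G)$. The constant in the lower bound of Chen et al. (2017a) is

$$\rho=\min\Big\{\sum_ia_i:\ a\in(0,\infty)^K,\ \ \sum_{i\in U\oplus U^*}\frac1{a_i}\le\Delta_U^2\ \text{ for all }U\in\mathcal C\Big\}.\tag{1}$$

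**Lemma 1.** *The vector $G$ is a certificate, and $H_{\max}=\max_{U\ne U^*}|U\oplus U^*|^2/\Delta_U^2$. For every certificate $g$,*

$$1\le H_{\max}\le\rho\le H(g),\qquad K\le H(g),\qquad \sum_i(\Delta_i^\odot)^{-2}\le\rho\le k\sum_i(\Delta_i^\odot)^{-2}.$$

*Moreover, $\mathrm{Ent}(g)\le C\log\log(16+K)$ and $H(g)\mathrm{Ent}(g)\le C\sum_ig_i^{-2}\log\log(16+g_i^{-2})$.*

The proof is in Appendix A.

## 4 Learning Algorithms

We start with a normalization. Fix $U_0\in\mathcal C$, negate the rewards of its arms, and replace every $U$ by $U\oplus U_0$. Gaps and symmetric differences are unchanged, and now **every decision has at most $k$ arms**. The algorithms and Appendices B–D use this form.

### 4.1 The Sampler

Both algorithms are built from *runs* of one sampler. A run has an integer parameter $B\ge K$ and a parameter $\beta\in(0,1/(4k)]$. It takes at most $B$ steps and uses fresh samples.

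Each arm has a real counter $c_i$, initially $1$. Let $b_i=2^{\lfloor\log_2c_i\rfloor}$. At the start, and whenever $b_i$ changes, we draw a *block* of $b_i$ new samples from arm $i$. Blocks are drawn one at a time. The estimate $\widehat\mu_i$ is the mean of the current block alone.

The $m$-th block of size $b$ in the run, counting all arms together, has *weight* and *radius*

$$w=\frac{mb}{4B},\qquad r=\sqrt{\frac2b\log\frac2{\beta w}}.\tag{2}$$

We write $r_i$ for the radius of the current block of arm $i$, and $\sigma^2(S)=\sum_{i\in S}1/b_i$.

A *step on a pair* $(U,V)$, with $S=U\oplus V$, makes two updates:

1. It adds $1/(4k)$ to the counter of every arm in $U\cup V$.
2. It adds $\dfrac{r_i}{4r(S)}+\dfrac{1}{4b_i\sigma^2(S)}$ to the counter of every $i\in S$.

The first update replaces an inaccurate block after a limited number of steps that involve it. The second shares the effort according to each arm's contribution to the uncertainty.

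In any state of a run, let $M$ maximize $\widehat\mu(V)$ over $V\in\mathcal C$, and let $M'$ maximize $\widehat\mu(V)+2r(M\oplus V)$. The state is *closed* if

$$\widehat\mu(M)-\widehat\mu(V)\ge2r(M\oplus V)\quad\text{for all }V\in\mathcal C,\tag{3}$$

and *open* otherwise. Two linear maximizations over $\mathcal C$ give $M$ and $M'$ and decide (3).

### 4.2 The Fixed Budget Setting

Given $n\ge4K$ and $\delta$, perform a run of $B=\lfloor n/4\rfloor$ steps with $\beta=\delta/(200k)$. Step on $(M,M')$ in open states and on $(M,M)$ in closed states. Return the decision that was $M$ most often.

**Theorem 1.** *Let $\delta\in(0,0.1]$ and $n\ge4K$. This algorithm uses at most $n$ pulls and $n$ linear maximizations over $\mathcal C$. It returns $U^*$ with probability at least $1-\delta$ whenever, for some certificate $g$,*

$$n\ge C\,H(g)\big(\log(k/\delta)+\mathrm{Ent}(g)\big).$$

The fixed budget theorem of Gabillon et al. (2016) requires $n$ of order at least $H\log(K/\delta)$. Their algorithm does not take $\delta$ as input, whereas ours does. Without such an input, an error exponent of order $n/H$ is not attainable in general (Carpentier and Locatelli, 2016).

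### 4.3 The Fixed Confidence Setting

Here all runs use $\beta=1/(10^4k)$. We need two subroutines.

**Propose$(B)$.** Draw $T$ uniformly from $\{1,\dots,B\}$ and start a run.

- In an open state, step on $(M,M')$.
- In a closed state, let $V_i$ minimize $\widehat\mu(M)-\widehat\mu(V)+r(M\oplus V)$ over the decisions $V$ with $i\in M\oplus V$, and let $u_i$ be the minimum. Set $h=\sum_iu_i^{-2}$. Draw an arm $I$ with $\mathbb P(I=i)=u_i^{-2}/h$, and step on $(M,V_I)$.

If the state at step $T$ is closed, return $(\widehat U,V,u,h)=(M,V_I,u_I,h)$ from that step. Otherwise, fail. We call $V$ the *anchor*.

**Verify$(U,L,B)$**, for $L\ge1$. Start a run. Before each step, accept if

$$\widehat\mu(U)-\widehat\mu(V)>2r(U\oplus V)+\sqrt{8L}\,\sigma(U\oplus V)\quad\text{for all }V\in\mathcal C\setminus\{U\}.\tag{4}$$

Otherwise, step on $(U,V)$ for some $V$ violating (4). Reject after $B$ steps.

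Figure 1 gives the algorithm. It uses $\kappa=\sqrt{2\log(400k)}$ and $\Gamma=C_0k^{12}$, where $C_0\ge1$ is the universal constant of Lemma 8.

> For $t=1,2,\dots$, set $B=B_t=2^tK$ and carry out the following items with fresh samples. If an item fails, go to stage $t+1$.
>
> 1. **Proposal.** Obtain $(\widehat U,V,u,h)$ from Propose$(B)$.
> 2. **Anchor test.** Let $S=\widehat U\oplus V$ and $N=\lceil288|S|u^{-2}\log(8t^2/\delta)\rceil$. Require $|S|N\le B$. Pull each arm of $S$ exactly $N$ times, and require the resulting estimate of $\mu(\widehat U)-\mu(V)$ to lie in $[u/4,2u]$.
> 3. **Trial.** Require Verify$(\widehat U,1,B)$ to accept, and let $\widehat\mu,r$ be its final estimates and radii. Pull each arm $j\in\widehat U\cup V$ another $\lceil B/k\rceil$ times. Require each new mean to be within $r_j+\kappa\sqrt{k/B}$ of $\widehat\mu_j$.
> 4. **Final test.** If Verify$\big(\widehat U,\log\frac{2\Gamma B}{\delta h},B\big)$ accepts, stop and return $\widehat U$.

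*Figure 1: The fixed confidence algorithm.*

Only the anchor test, which compares two decisions, takes a union bound over the stages. The anchor test and the trial together make it rare to reach item 4, so the final test can do without that union bound.

**Theorem 2.** *Let $\delta\in(0,0.1]$. The algorithm of Figure 1, given only $\mathcal C$ and $\delta$, stops almost surely and returns $U^*$ with probability at least $1-\delta$. For every certificate $g$, and in particular for $g=G$,*

$$\mathbb E[\tau]\le C\Big(\rho\log\tfrac1\delta+H(g)\big(\log k+\mathrm{Ent}(g)\big)+H_{\max}\log\log(16+H_{\max})\Big).$$

Theorems 1 and 2 are proved in Appendices C and D.

## 5 Comparison with Previous Bounds

**The bound of Gabillon et al.** By Lemma 1, the bound of Theorem 2 with $g=G$ is always $O(H\log(HK/\delta))$. Our guarantee is in expectation, while theirs holds with probability $1-\delta$. Alternating pulls between the two algorithms, each at level $\delta/2$, gives both guarantees.

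**Small decisions.** Suppose that $k=O(1)$ and that $\varepsilon\le\Delta_i^\odot\le c\varepsilon$ for all arms, with $\varepsilon\le1$ and $c=O(1)$. The class is otherwise arbitrary. The constant vector $g_i=\varepsilon/k$ is a certificate with zero entropy, and $\rho=\Theta(K\varepsilon^{-2})$. Hence

$$\mathbb E[\tau]=O\big(K\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-2}\log\log(16+\varepsilon^{-2})\big).$$

The first term is the instance-wise lower bound. For small $\varepsilon$, the bounds of Gabillon et al. (2016), Chen et al. (2017a), and Katz-Samuels et al. (2020) are all at least of order

$$K\varepsilon^{-2}\big(\log K+\log\log(1/\varepsilon)\big).$$

For the second bound, this uses $|\mathcal C|\ge K/k$. For the third, Sudakov's inequality gives $\gamma=\Omega(K\varepsilon^{-2}\log K)$ when applied to a closest decision for each of $\Omega(K)$ rarely pulled arms.

**Small gaps.** Fix any class and multiply the means by $\varepsilon\to0$. The leading term of our bound is then $H_{\max}\log\log H_{\max}$. The bounds above are at least of order $\rho\log\log H_{\max}$, and $\rho/H_{\max}$ can be of order $K$.

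**Best arm and matroids.** For best-arm identification, $k=2$ and $G_i=\Delta_i^\odot/2$. Theorem 2 then gives the uniform gap-entropy bound of Aronow et al. (2026) and Yao et al. (2026). Counting the best arm in the entropy changes only the constant, by Gibbs' inequality.

For matroid bases, $G_i\ge\Delta_i^\odot/2$ by Theorem 3 of Gabillon et al. (2016). By Lemma 1, our bound is then at most a constant times

$$\sum_i(\Delta_i^\odot)^{-2}\big(\log(k/\delta)+\log\log(16+1/\Delta_i^\odot)\big),$$

which is the bound of Chen et al. (2016). For top-$m$ identification, Chen et al. (2017c) refine the $\log k$ term in a way that we do not.

**Large decisions.** If $a$ solves (1), then $g_i=\min\{1,(ka_i)^{-1/2}\}$ is a certificate by the Cauchy–Schwarz inequality. Thus one can always take $H(g)\le k\rho+K$. The factor $k$ can occur: for a class of two disjoint sets covering $k$ arms, every certificate has $H(g)\ge k\rho$. On such instances the bounds of Chen et al. (2017a) and Katz-Samuels et al. (2020) can be smaller than ours. Alternating pulls again gives the better guarantee.

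## 6 Discussion

Known lower bounds for Gaussian rewards show that no term of Theorem 2 can be dropped in general.

- The term $\rho\log(1/\delta)$ is needed on every instance (Chen et al., 2017a).
- The entropy term is needed for best-arm identification, after averaging over relabelings (Aronow et al., 2026).
- The $\log k$ term is needed for top-$m$ identification with equal gaps, where the entropy is zero (Simchowitz et al., 2017; Chen et al., 2017c).
- The iterated logarithm is needed along sequences of two-arm instances (Farrell, 1964).

We do not claim that the full bound is optimal on every instance of every class. We have not optimized the constants, and the algorithm of Figure 1 may have to enumerate $\mathcal C$. It remains open whether $H(g)$ can be replaced by a quantity that also captures the cancellation measured by the Gaussian width.

## A Proof of Lemma 1

*Proof.* Clearly $0<G_i\le1$. We prove $G(U\oplus U^*)\le\Delta_U$ by induction on $\Delta_U$, following the chain of complements used by Gabillon et al. (2016). The case $U=U^*$ is trivial.

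For $U\ne U^*$, let $V$ attain the inner maximum in Definition 1, with value $v$. Every arm of $U\oplus U^*$ has $G_i\le v$, and lies in $V\oplus U^*$ or in $U\oplus V$. Therefore

$$G(U\oplus U^*)\le G(V\oplus U^*)+v|U\oplus V|\le\Delta_V+\mu(V)-\mu(U)=\Delta_U.$$

This gives $\min_iG_i\le\min_{U\ne U^*}\Delta_U/|U\oplus U^*|$. Taking $V=U^*$ in Definition 1 gives the reverse inequality, and hence the formula for $H_{\max}$.

If $a$ is feasible in (1), the Cauchy–Schwarz inequality gives $|U\oplus U^*|^2\le\Delta_U^2\sum_ia_i$. Feasibility also implies $a_i\ge(\Delta_i^\odot)^{-2}$. Conversely, both $a_i=g_i^{-2}$ and $a_i=k(\Delta_i^\odot)^{-2}$ are feasible. Together with $g_i\le1$, these facts prove the displayed inequalities.

Let $s^*$ be the largest nonempty shell. Then $p_{s^*-y}\le4K4^{-y}$, which is at most $2^{1-y}$ for $y\ge1+\log_2K$. These shells contribute $O(1)$ to the entropy, and there are only $O(1+\log K)$ other shells. This proves the first entropy bound. The second follows from Gibbs' inequality against the distribution proportional to $(1+s)^{-2}$. □

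## B Properties of the Sampler

The results of this appendix hold however the pairs are chosen from the past. A block is *bad* if its mean differs from the true mean by more than its radius, and *good* otherwise. By (2), a block is bad with probability at most $\beta w$, given the past. A step on $(U,V)$ is *spoiled* if some arm of $U\cup V$ has a bad current block when the step begins.

**Lemma 2.** *Every run has the following properties.*

**(i)** *It uses at most $4B$ pulls. The weights of the blocks of any one arm sum to at most $1$. At all times, $\sum_ir_i^{-2}\le B$. The steps that begin with a given block of size $b$ current add at most $2b$ to its arm's counter.*

**(ii)** *A given arm ever has a bad block with probability at most $\beta$. The expected number of spoiled steps is at most $32k\beta B$.*

**(iii)** *Let $Z'$ be the set of arms that ever have a bad block, and let $Z$ contain each arm independently with probability $\beta$. For every family $\mathcal D$ of sets closed under taking supersets, $\mathbb P(Z'\in\mathcal D)\le\mathbb P(Z\in\mathcal D)$.*

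*Proof.* **(i)** A step adds at most $1$ to the counters in total, so $\sum_ic_i\le K+B\le2B$. The blocks of arm $i$ have distinct dyadic sizes, whose sum is at most $2c_i$. This gives the bound $4B$.

A block of size $b$ has weight at most the total size of all blocks of size $b$, divided by $4B$. Summing over $b$ bounds the weights of one arm by $1$. In particular $w\le1$, so $r_i^{-2}\le b_i/2$ and $\sum_ir_i^{-2}\le B$. While a block of size $b$ is current, the counter lies in $[b,2b)$ at the start of each step. It therefore gains at most $b+1\le2b$.

**(ii)** The first claim follows by summing $\beta w$ over the blocks of the arm. By (i) and the first update, a bad block of size $b$ spoils at most $8kb$ steps. Each block is bad with conditional probability at most $\beta$, and the sizes sum to at most $4B$. This proves the second claim.

**(iii)** For $\pi\in[0,1]^K$, let $f(\pi)$ be the probability of $\mathcal D$ when each arm $j$ is included independently with probability $\pi_j$. The function $f$ is affine and nondecreasing in each coordinate.

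During the run, set $\pi_j=1$ if arm $j$ has had a bad block. Otherwise, set $\pi_j=\beta(1-W_j)$, where $W_j\le1$ is the total weight of its blocks so far. Suppose that such an arm receives a block of weight $w$, which is bad with conditional probability $q\le\beta w$. The new value of $\pi_j$ has conditional mean

$$q+(1-q)(\pi_j-\beta w)\le\pi_j.$$

Thus $f(\pi)$ is a supermartingale over the bounded sequence of blocks. It starts at $\mathbb P(Z\in\mathcal D)$ and ends at a value no smaller than $\mathbf 1\{Z'\in\mathcal D\}$. □

Fix a certificate $g$ and a solution $a$ of (1), and put

$$\Psi=H(g)\big(\log(1/\beta)+\mathrm{Ent}(g)\big).$$

Consider a step with $S=U\oplus V\ne\varnothing$. It is *of the first kind* if $g(S)\le6r(S)$. For a given $L\ge1$, it is *of the second kind* if $\sum_{i\in S}1/a_i\le32L\sigma^2(S)$. The next lemma bounds the number of such steps deterministically.

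**Lemma 3.** *A run has at most $B/100+C\Psi$ steps of the first kind and at most $CL\rho$ steps of the second kind.*

*Proof.* **Step 1.** Call a block of arm $i$ *coarse* if its radius is at least $g_i/12$. In a step of the first kind, the arms of $S$ whose blocks are not coarse contribute at most $g(S)/12\le r(S)/2$ to $r(S)$. The second update therefore adds at least $1/8$ to the counters of arms with coarse blocks. By Lemma 2(i), the number of these steps is at most $16$ times the total size of the coarse blocks.

**Step 2.** Define

$$q_j=\frac14\sum_s\frac{p_s}{(1+|j-2s|)^2},\qquad\text{so that}\quad\sum_{j\ge0}q_j\le1.$$

By (2), the blocks of size $2^j$ with $w\le q_j/6400$ have total size at most $Bq_j/1600$. Over all $j$, they account for at most $B/100$ steps.

Consider any other coarse block. Let its size be $2^j$, let its arm $i$ lie in shell $s$, and put $y=j-2s$. Then

$$2^j\overset{(a)}{\le}288\,g_i^{-2}\log\frac2{\beta w}\overset{(b)}{\le}C4^s\Big(\log\frac1{\beta p_s}+\log(1+|y|)\Big).$$

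Here **(a)** uses coarseness and (2), and **(b)** uses $w>q_j/6400$ and the definition of $q_j$. Since $\log(1/\beta)\ge1$, it follows that $2^y\le C\log(1/(\beta p_s))$. Arm $i$ has at most one block of each size, so its blocks of this type have total size at most $Cg_i^{-2}\log(1/(\beta p_s))$. The sum over the arms is $C\Psi$.

**Step 3.** In a step of the second kind, the arms of $S$ with $b_i>64La_i$ contribute at most half of $\sigma^2(S)$. The others receive at least $1/8$ from the second update. The blocks satisfying $b_i\le64La_i$ have total size at most $128L\rho$, and Lemma 2(i) completes the proof. □

**Lemma 4.** *Suppose that all arms of $U^*\cup M$ have good current blocks. If the state is closed, then $M=U^*$. If it is open and the step on $(M,M')$ is unspoiled, then this step is of the first kind.*

*Proof.* In a closed state, (3) gives $\mu(M)-\mu(U^*)\ge r(M\oplus U^*)$, which forces $M=U^*$.

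In an open state, let $S=M\oplus M'$ and $\alpha=\widehat\mu(M')-\widehat\mu(M)+2r(S)$. The choice of $M$ gives $\alpha\le2r(S)$. The choice of $M'$ gives

$$\alpha\ge\widehat\mu(U^*)-\widehat\mu(M)+2r(M\oplus U^*)\ge\Delta_M.$$

Since the step is unspoiled,

$$\Delta_{M'}\le\Delta_M+\widehat\mu(M)-\widehat\mu(M')+r(S)=\Delta_M+3r(S)-\alpha\le3r(S).$$

Finally, $S\subseteq(M\oplus U^*)\cup(M'\oplus U^*)$, so $g(S)\le\Delta_M+\Delta_{M'}\le5r(S)$. □

## C Fixed Budget Results: Proof of Theorem 1

*Proof.* The run uses at most $4B\le n$ pulls. It uses at most $2B+1\le n$ maximizations, including one to find $U_0$.

By Lemma 2(ii) and Markov's inequality, the following two properties hold except with probability $k\beta+128k\beta\le\delta$:

- No arm of $U^*$ ever has a bad block.
- Fewer than $B/4$ steps are spoiled.

By Lemma 4, every unspoiled step with $M\ne U^*$ is then of the first kind. Under the condition on $n$, Lemma 3 allows at most $B/4$ such steps. Hence $M=U^*$ in more than half of the steps. □

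## D Fixed Confidence Results: Proof of Theorem 2

Throughout this appendix, $k\beta=10^{-4}$. In a closed state, (3) gives $u_i\ge r_i$. By Lemma 2(i), it follows that

$$h\le B\qquad\text{and}\qquad u_i\ge B^{-1/2}\ \text{ for all }i.\tag{5}$$

In particular, the parameter $L$ in item 4 of Figure 1 is at least $1$.

### D.1 The Subroutines

**Lemma 5.** *If $B\ge C\Psi$, then with probability at least $0.97$, Propose$(B)$ returns $(\widehat U,V,u,h)$ with*

$$\widehat U=U^*,\qquad u/3\le\Delta_V\le u,\qquad h\ge\rho/(18k).$$

*Proof.* Continue the run for all $B$ steps, so that $T$ is independent of it. For each arm $i$, fix a decision $U_i$ attaining $\Delta_i^\odot$. Call $i$ *reliable* if no arm of $U_i$ ever has a bad block. Consider four events:

1. No arm of $U^*$ ever has a bad block.
2. The reliable arms carry at least half of $\sum_i(\Delta_i^\odot)^{-2}$.
3. Step $T$ is unspoiled.
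4. Step $T$ is not of the first kind.

By Lemma 2(ii) and Markov's inequality, the first three fail with probabilities at most $k\beta$, $2k\beta$, and $32k\beta$. By Lemma 3, the fourth fails with probability at most $0.02$. When all four hold, Lemma 4 shows that the state at step $T$ is closed and $M=U^*$.

Let $W\ne U^*$ be a decision whose current blocks are good. Put $y=\widehat\mu(U^*)-\widehat\mu(W)$ and $z=r(U^*\oplus W)$. By (3), $y\ge2z$, so

$$\tfrac13(y+z)\le y-z\le\Delta_W\le y+z.$$

Taking $W=V_I$ gives $u/3\le\Delta_V\le u$. Taking $W=U_i$ gives $u_i\le3\Delta_i^\odot$ for every reliable $i$. Lemma 1 then gives $h\ge\frac1{18}\sum_i(\Delta_i^\odot)^{-2}\ge\rho/(18k)$. □

**Lemma 6.** *If $U\ne U^*$, then Verify$(U,L,B)$ accepts with probability at most $e^{-L}$. If $U=U^*$ and $B\ge C(\Psi+L\rho)$, it rejects with probability at most $64k\beta$.*

*Proof.* **Case 1) $U\ne U^*$.** Let $S=U\oplus U^*$. For a block of arm $i$ with size $b$, weight $w$, radius $r$, and mean $\widehat\mu_i$, define

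$$X=\sqrt b\,\big(|\widehat\mu_i-\mu_i|-r\big)_+.$$

Given the past, $\mathbb P(X>y)\le\beta we^{-y^2/2}$ for $y\ge0$. Integrating gives $\mathbb E\,e^{X^2/4}\le1+\beta w$. A supermartingale argument now yields

$$\mathbb E\exp\Big(\sum\big(X^2/4-\beta w\big)\Big)\le1,$$

where the sum runs over all blocks of arms in $S$. By Lemma 2(i), $\sum\beta w\le k\beta\le1$.

Since $\mu(U)<\mu(U^*)$, acceptance implies $\sum_{i\in S}|\widehat\mu_i-\mu_i|>r(S)+\sqrt{8L}\,\sigma(S)$. By the Cauchy–Schwarz inequality, this requires $\sum X^2>8L$. The latter event has probability at most $e^{1-2L}\le e^{-L}$.

**Case 2) $U=U^*$.** In an unspoiled step on $(U^*,V)$, with $S=U^*\oplus V$, the failure of (4) gives $\Delta_V\le3r(S)+\sqrt{8L}\,\sigma(S)$. Hence $\Delta_V\le6r(S)$ or $\Delta_V^2\le32L\sigma^2(S)$. The step is of the first kind in the former case, and of the second kind in the latter.

By Lemma 3, there are at most $B/2$ such steps. Rejection therefore requires at least $B/2$ spoiled steps, which has probability at most $64k\beta$ by Lemma 2(ii). □

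### D.2 Attempts to Stop

We need a weak form of a lemma of Goemans, reported by Radzik (1992). We include the short proof.

**Lemma 7.** *For real numbers $z_1,\dots,z_m$, the positive values of $\sum_j\epsilon_jz_j$ with $\epsilon\in\{-1,0,1\}^m$ meet at most $8m^2$ intervals $[2^s,2^{s+1})$, $s\in\mathbb Z$.*

*Proof.* Select one value from every second occupied interval. This gives $q$ values, each more than twice the previous one, so their $2^q$ subset sums are distinct. Each subset sum is an integer combination of the $z_j$ with coefficients in $[-q,q]$. Thus $2^q\le(2q+1)^m$. Since $\log_2(2q+1)\le2\sqrt q$, we get $q\le4m^2$. □

For the next lemma, imagine that items 1 and 3 are carried out at every stage, regardless of item 2 and of earlier stopping. Call an anchor *truthful* if

$$\mu(\widehat U)-\mu(V)\in[u/6,\,3u].$$

Let $F_t$ be the event that stage $t$ produces a truthful anchor and passes the trial. We add a subscript $t$ to the quantities of stage $t$.

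**Lemma 8.** *There is a universal constant $C_0\ge1$ such that*

$$\sum_{t\ge1}\mathbb E\Big[\mathbf 1_{F_t}\frac{h_t}{B_t}\Big]\le C_0k^{12}.$$

The proof replaces the bad arms of all the trials by one random set, and shows that each value of this set can explain only a few stages. This device is in the spirit of the probabilistic proof of the set-pair inequality of Bollobás (1965).

*Proof.* For $Z\subseteq\mathcal K$, let $\mathcal C_Z=\{W\in\mathcal C:W\cap Z=\varnothing\}$. For a decision $U$ and an arm $j$, define

$$e_j(U,Z)=\min\{\mu(U)-\mu(W):\ W\in\mathcal C_Z,\ j\in U\oplus W\},$$

with $\min\varnothing=\infty$. For an integer $x\ge1$, let $\eta_{t,x}=6xk^2/\sqrt{B_t}$. We say that $Z$ *clears* $U$ at $(t,x)$ if

$$e_j(U,Z)+\eta_{t,x}>0\ \text{ for all }j,\qquad\sum_j\big(e_j(U,Z)+\eta_{t,x}\big)^{-2}\le B_t.\tag{6}$$

This property is preserved when $Z$ grows.

**Step 1: What passing the trial implies.** Fix a stage and its proposal, and let $A=\widehat U\cup V$. Let $Z'$ be the set of arms that ever have a bad block in the run of Verify in item 3. Draw the additional samples of item 3 whether or not this run accepts.

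Let $x\ge1$ be the least integer such that all the new means are within $x\kappa\sqrt{k/B_t}$ of the true means. Given the proposal, $x$ is independent of $Z'$. For integers $y\ge1$,

$$\mathbb P(x>y)\le4k\,e^{-y^2\kappa^2/2}\le100^{-y}.\tag{7}$$

In particular, $\mathbb P(x=y)\le2^{1-y}$.

Suppose that the trial is passed. Take $W\in\mathcal C_{Z'\setminus A}$ with $W\ne\widehat U$, and let $S=\widehat U\oplus W$. Each $j\in S$ is either in $A$ or outside $Z'$. In both cases, the final estimate of the run satisfies

$$|\widehat\mu_j-\mu_j|\le r_j+2x\kappa\sqrt{k/B_t}.$$

Using (4), $|S|\le k$, and $\kappa^2\le7k$, we obtain

$$\mu(\widehat U)-\mu(W)\ge r(S)-\eta_{t,x}.$$

Thus $e_j(\widehat U,Z'\setminus A)+\eta_{t,x}\ge r_j$ for all $j$. By Lemma 2(i), the set $Z'\setminus A$ clears $\widehat U$ at $(t,x)$.

**Step 2: One random set for all stages.** Let $Z$ contain each arm independently with probability $\beta$, independently of all stages. For a fixed proposal and a fixed $x$,

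$$\mathbb P(Z'\setminus A\text{ clears }\widehat U)\overset{(a)}{\le}\mathbb P(Z\setminus A\text{ clears }\widehat U)\overset{(b)}{\le}2\,\mathbb P(Z\text{ clears }\widehat U,\ Z\cap A=\varnothing).$$

Here **(a)** is Lemma 2(iii). For **(b)**, the set $Z\setminus A$ is independent of the event $\{Z\cap A=\varnothing\}$, whose probability is at least $1-2k\beta\ge1/2$.

Now condition on the state of Propose at step $T$, before $I$ is drawn. If this state is closed, it determines $\widehat U_t$ and all pairs $(V_{t,i},u_{t,i})$. Arm $i$ is drawn with probability $u_{t,i}^{-2}/h_t$, which cancels the factor $h_t$.

Call $(t,i)$ *relevant* for $(Z,x)$ if this state is closed and the following conditions hold:

- The anchor $V_{t,i}$ is truthful, with $u=u_{t,i}$.
- Both $\widehat U_t$ and $V_{t,i}$ belong to $\mathcal C_Z$.
- The set $Z$ clears $\widehat U_t$ at $(t,x)$.

The preceding bounds give

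$$\sum_t\mathbb E\Big[\mathbf 1_{F_t}\frac{h_t}{B_t}\Big]\le\sum_{x\ge1}2^{2-x}\,\mathbb E\Bigg[\sum_{(t,i)\text{ relevant}}\frac1{B_tu_{t,i}^2}\Bigg].\tag{8}$$

It remains to bound the inner sum by $Cx^6k^{12}$ for every realization.

**Step 3: The first relevant stage.** Fix $Z$, $x$, and the states of Propose. If no pair is relevant, the sum is zero. Otherwise, let $t_*$ be the first stage with a relevant pair, and abbreviate

$$U_*=\widehat U_{t_*},\qquad B_*=B_{t_*},\qquad\eta=\eta_{t_*,x},\qquad e_j=e_j(U_*,Z).$$

Let $Y=\{j:e_j\le4\eta\}$. By (6),

$$|Y|\le25\eta^2B_*=900x^2k^4.\tag{9}$$

By the definition of $e_j$,

$$W\in\mathcal C_Z\ \text{ and }\ \mu(U_*)-\mu(W)\le4\eta\quad\Longrightarrow\quad W\oplus U_*\subseteq Y.\tag{10}$$

At any stage $t$ with a relevant pair, the first part of (6) shows that no decision in $\mathcal C_Z$ exceeds $\widehat U_t$ in value by more than $\eta_{t,x}\le\eta$. Applying this at both $t$ and $t_*$ gives

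$$|\mu(\widehat U_t)-\mu(U_*)|\le\eta.$$

By (10), it follows that $\widehat U_t\oplus U_*\subseteq Y$.

**Step 4: Summing the relevant pairs.** For a relevant pair $(t,i)$, write $V=V_{t,i}$, $u=u_{t,i}$, and $\varepsilon=\mu(\widehat U_t)-\mu(V)$. Then $u/6\le\varepsilon\le3u$ and $\mu(U_*)-\mu(V)\le\varepsilon+\eta$. Note also that $\sum_{t\ge t_*}B_*/B_t=2$. We distinguish three cases.

**Case 1) $i\notin Y$.** We have $i\in\widehat U_t\oplus V$ and $i\notin\widehat U_t\oplus U_*$, so $i\in U_*\oplus V$. Hence $4\eta<e_i\le\varepsilon+\eta$, which gives

$$u\ge\varepsilon/3\ge(e_i+\eta)/6.$$

By (6) at stage $t_*$, these pairs contribute at most $\sum_{t\ge t_*}36B_*/B_t=72$.

**Case 2) $i\in Y$ and $\varepsilon>3\eta$.** Here $u>\eta\ge B_*^{-1/2}$. These pairs contribute at most $2|Y|$.

**Case 3) $i\in Y$ and $\varepsilon\le3\eta$.** By (10), $V\oplus U_*\subseteq Y$, and therefore $\widehat U_t\oplus V\subseteq Y$. Thus $\varepsilon$ is a positive signed subset sum of $(\mu_j)_{j\in Y}$. By Lemma 7, it lies in one of at most $8|Y|^2$ dyadic intervals, which do not depend on $(t,i)$.

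Fix one such interval $[s,2s)$ and one arm $i$. Then $s/3\le u<12s$, and (5) gives $B_t\ge1/(144s^2)$. The contribution of this interval and this arm is at most

$$\frac9{s^2}\sum_{t:\,B_t\ge1/(144s^2)}\frac1{B_t}\le9\cdot288.$$

Hence these pairs contribute at most $C|Y|^3$.

By (9), the three cases sum to at most $Cx^6k^{12}$. Substituting in (8) proves the lemma. □

### D.3 Proof of Theorem 2

*Proof.* **Step 1: Correctness.** The estimate in the anchor test is sub-Gaussian with variance parameter $|S|/N$. Its error therefore exceeds $u/12$ with probability at most $\delta/(4t^2)$. If the error is at most $u/12$ and the test is passed, the anchor is truthful.

A wrong answer at stage $t$ thus requires either this large error, or $F_t$ together with a wrong acceptance in item 4. By Lemma 6, that acceptance has conditional probability at most $\delta h_t/(2\Gamma B_t)$. Lemma 8 gives

$$\mathbb P(\text{wrong answer})\le\sum_{t\ge1}\frac\delta{4t^2}+\frac\delta{2\Gamma}\sum_{t\ge1}\mathbb E\Big[\mathbf 1_{F_t}\frac{h_t}{B_t}\Big]\le\delta.$$

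**Step 2: A large stage stops.** Put

$$Q=\rho\log\tfrac1\delta+H(g)\big(\log k+\mathrm{Ent}(g)\big)+H_{\max}\log\log(16+H_{\max}).$$

Then $\Psi\le CQ$. Suppose that $B=B_t\ge C_1Q$, where $C_1$ is a sufficiently large universal constant. With probability at least $0.97$, the proposal has the properties in Lemma 5. Assume that it does.

*Item 2.* Since $u\ge\Delta_V$, Lemma 1 gives $|S|^2/u^2\le H_{\max}$. Also, $t\le\log_2B$ implies

$$\log t\le C\big(\log\log(16+H_{\max})+\log(B/H_{\max})\big).$$

Using $H_{\max}\le\rho$, we obtain

$$|S|N\le CQ+CH_{\max}\log(B/H_{\max})+k\le B.$$

The last inequality holds for large $C_1$, because $(\log z)/z\to0$ as $z\to\infty$. Since $\Delta_V\in[u/3,u]$, the anchor test fails with probability at most $\delta/4\le0.025$.

*Item 3.* By Lemma 6, Verify rejects with probability at most $64k\beta$. By Lemma 2(ii), some arm of $\widehat U\cup V$ has a bad block with probability at most $2k\beta$. By (7), some new mean has error above $\kappa\sqrt{k/B}$ with probability at most $0.01$. Outside these events, the trial is passed.

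*Item 4.* Since $h\ge\rho/(18k)$ and $\rho\le H(g)$, its parameter $L$ satisfies

$$L\rho\le\rho\log\frac{36\Gamma k}\delta+\rho\log\frac B\rho\le CQ+\rho\log\frac B\rho.$$

For large $C_1$, the condition of Lemma 6 holds. The final test therefore rejects with probability at most $64k\beta$.

These failure probabilities sum to less than $0.1$. So the stage stops with probability at least $0.9$, independently of earlier stages.

**Step 3: Expected number of pulls.** Each of the three runs in stage $t$ uses at most $4B_t$ pulls. The anchor test uses at most $B_t$, and the additional samples of the trial number at most $2B_t+2k\le4B_t$. A stage therefore costs at most $17B_t$.

Let $t_1$ be the first stage with $B_{t_1}\ge C_1Q$. Since $K\le H(g)$, we have $B_{t_1}\le CQ$. Consequently,

$$\mathbb E[\tau]\le17\sum_{t\le t_1}B_t+17\sum_{t>t_1}B_t\,10^{-(t-t_1)}\le CB_{t_1}\le CQ.$$

In particular, the algorithm stops almost surely. □
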